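# On the Number of Types in the Refined Configuration Model: An Exponential Lower Bound and the Limits of Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

The refined configuration model (RCM) of Pluska and Malhotra generates sparse random graphs from hidden node types. It was claimed to realize every Galton–Watson tree that is a local limit of random graphs. We determine how far this universality extends, for RCMs that are involution invariant with finite degree. If such a tree has $n$ hidden types, then $2^{O(n)}$ RCM types always suffice, and $2^{\Omega(n)}$ can be necessary. The lower bound uses trees whose degrees and feature sets grow linearly with $n$. It holds even if the RCM only has to match three rounds of color refinement up to error $n^{-26}$. For trees with countably many types the claim is false: we construct such a tree, a path with three features, that no RCM realizes.

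## 1 Introduction

A random tree can be described from its root, by a branching process, or without a root, by a rule for pairing stubs. The first description is convenient for analysis, and the second produces finite graphs. Pluska and Malhotra (2025) connect the two through the refined configuration model. Their Corollary 4.5 shows that an RCM can match a color limit at any fixed depth. Their Theorem 4.7 states that for Galton–Watson trees (GWTs) that are local limits, a single RCM matches all depths. Its proof (Lemma B.10) builds this RCM on a subset of the types of the tree.

We show that removing the root is much more expensive. The cost is exponential for finitely many types, and for countably many types the root may be impossible to remove. The reason is that types are hidden. The features of a local limit are invariant under moving the root, but the types that generate them need not be.

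### Related Work

**Configuration models.** Unimodular trees are limits of finite graphs (Elek, 2010; Benjamini et al., 2015). Bordenave and Caputo (2015) realize prescribed tree neighborhoods by a configuration model with colored edges, which underlies our Section 2.3. Altok (2013) characterizes reversibility for multi-type GWTs whose types are visible labels or pairs of them. We know of no earlier bound on the number of types needed when the types of the tree are hidden.

**Hidden states.** Our upper bound adapts to trees the polyhedral cones that Heller (1965) used to describe functions of finite Markov chains. The lower bound combines a rectangle argument, as in Yannakakis (1991), with mass transport (Aldous and Lyons, 2007). Its construction draws on the matching messages of Karp and Sipser (1981) and on the flows to infinity that non-amenable graphs admit (Block and Weinberger, 1992).

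**Power-free words.** Berbee (1987) represents stationary processes as functions of countable Markov chains under a continuity condition. Our countable example escapes such representations because its support has no periodic points. Climenhaga studies power-free shifts, which also lack periodic points, and proves in many cases that their measure of maximal entropy is unique. Our Lemma C.1 is a variant of the periodicity arguments of Mignosi et al. (1998).

### Contributions

Call a GWT *sofic* if it is the local limit of a random graph. All RCMs in this paper are involution invariant with finite degree.

- Every sofic GWT with $n$ types is the local limit of an RCM with at most $3n\cdot16^n$ types (Theorem 3.1). This proves the finite case of the claimed universality.
- For large $n$, some sofic GWT with at most $n$ types needs $e^{n/3000}$ RCM types, even at depth three and with error $n^{-26}$ (Theorem 3.2). The worst case is therefore $2^{\Theta(n)}$.
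- Some sofic GWT with countably many types is not the local limit of any RCM (Theorem 4.1). Hence Theorem 4.7 of Pluska and Malhotra is false as stated. Their fixed-depth construction is unaffected.

## 2 Background

We write $[q]=\{0,\dots,q-1\}$ and use $d_{\mathrm{TV}}$ for total variation distance. Nodes carry features from a countable set.

### 2.1 Galton–Watson Trees and Local Limits

A *GWT* is given by a finite or countable set of types, a feature for each type, a law for the type of the root, and for each type a law on finite multisets of child types. Nodes reproduce independently. We identify a GWT with the law of the resulting rooted tree *with features only*.

A random graph $G_t$ on $t$ nodes has *local limit* $W$ if, for every $k$, the empirical law of its radius-$k$ balls converges in probability to the law of the radius-$k$ ball at the root $o$ of $W$. Local limits satisfy the *mass transport principle*: for every nonnegative isomorphism-invariant $f$,
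$$\mathbb E\sum_v f(W,o,v)=\mathbb E\sum_v f(W,v,o)$$
(Benjamini and Schramm, 2001; Aldous and Lyons, 2007).

The color $\mathsf{cr}_0(v)$ is the feature of $v$. The color $\mathsf{cr}_{k+1}(v)$ consists of that feature and the multiset of colors $\mathsf{cr}_k$ of the neighbors of $v$. Let $c_k(W)$ be the law of $\mathsf{cr}_k(o)$. On a tree, $\mathsf{cr}_k(o)$ and the radius-$k$ ball at $o$ determine each other. A $k$-layer message-passing neural network (MPNN) with unrestricted aggregation and combination functions can compute any function of $\mathsf{cr}_k$.

### 2.2 The Refined Configuration Model

The model $\mathsf{RCM}_t(\mu)$ has a finite or countable type set $S$, a feature for each type, and a law $\mu$ on pairs $(s,A)$, where $A$ is a finite multiset of types. Each of $t$ nodes independently draws $(s,A)\sim\mu$. It receives type $s$ and one stub *to* $s'$ for each occurrence of $s'$ in $A$. Stubs from $s$ to $s'$ are matched uniformly with stubs from $s'$ to $s$, and leftover stubs are discarded.

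Let $\kappa(s,s')$ be the expected number of stubs from $s$ to $s'$ per node. We always assume that $\mu$ is *involution invariant with finite degree*, meaning that $\kappa$ is symmetric and has finite sum.

### 2.3 Trees with Labeled Half-Edges

Let $E$ be a set of labels with an involution $e\mapsto\bar e$. A *star* consists of a feature and finitely many half-edges labeled by $E$. For a law $\eta$ on stars with finite mean degree, let $\kappa(e)$ be the expected number of half-edges labeled $e$. Call $\eta$ *balanced* if $\kappa(e)=\kappa(\bar e)$ for all $e$.

**Definition 2.1.** For balanced $\eta$, the tree $T(\eta)$ starts from a root star with law $\eta$. To each free half-edge labeled $e$ we attach an independent star, drawn from $\eta$ biased by its number of half-edges labeled $\bar e$. One of these half-edges forms the connecting edge. This step is repeated indefinitely.

**Proposition 2.2.** Label each stub from $s$ to $s'$ by $(s,s')$, with $\overline{(s,s')}=(s',s)$. Then $\mathsf{RCM}_t(\mu)$ converges locally to the corresponding tree $T(\mu)$. This remains true if the types are kept as features.

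This is Theorem 4.4 of Pluska and Malhotra, with the usual convention that the stub leading to the parent does not also produce a child. Their formula (5) omits this removal. We write $c_k(\mu)$ for $c_k(T(\mu))$, computed with features only.

**Lemma 2.3.** If $\eta$ is balanced and has a finite label set $E$ and a finite feature set $X$, then $T(\eta)$ is the local limit of an RCM with at most $|X|(2|E|+1)$ types.

Both statements are proved in Appendix A.

## 3 Finitely Many Types

### 3.1 Exponentially Many Types Suffice

**Theorem 3.1.** Every sofic GWT with $n<\infty$ types is the local limit of an RCM with at most $3n\cdot16^n$ types.

No bound on the degrees is assumed. The proof, in Appendix A, replaces the given types by the extreme rays of a cone of likelihood vectors. Mass transport supplies a symmetric bilinear form on this cone. Each edge then carries one ray in each direction.

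### 3.2 Exponentially Many Types Are Necessary

**Theorem 3.2.** For every sufficiently large $n$ there is a sofic GWT $W$ with at most $n$ types and maximum degree at most $n$ that has the following property. Every RCM with
$$d_{\mathrm{TV}}\big(c_3(\mu),c_3(W)\big)\le n^{-26}$$
has at least $e^{n/3000}$ types.

The tree has four kinds of nodes. A *hub* owns $q$ bits, which are written on the *leaves* of an adjacent *store*. Each hub also meets one *clause* of each index $j\in[q]$. A clause of index $j$ requires that at least a quarter of its hubs have bit $j$ equal to $1$.

Fix $q\ge80$, and let $r=\lceil2\ln(4q)\rceil$ and $K=4r$. For $Y\sim\mathrm{Bin}(K-1,1/2)$, put
$$\tau=\frac{\mathbb P(Y=r-1)}{\mathbb P(Y\ge r)},\qquad \theta=\frac1{2-(q-1)\tau},\qquad p=\frac1{2+q+q/K}.$$
Hoeffding's inequality gives $\mathbb P(Y\le r-1)\le e^{-r/2}\le1/(4q)$. Hence $\tau\le1/(2q)$ and $1/2\le\theta\le2/3$.

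We draw *hub data* $(I,b)$ as follows. The index $I\in\{\bot\}\cup[q]$ has weight $1$ for $\bot$ and weight $\tau\theta$ for each element of $[q]$. Given $I$, the bits $(b_j)_{j\in[q]}$ are independent Bernoulli$(\theta)$, except that $b_I=1$ if $I\ne\bot$.

**Definition 3.3.** Let $W^{(q)}=T(\eta)$, where $\eta$ chooses among the following stars. Each label has one version for each of the two kinds of nodes that it joins, and the involution exchanges the two versions.

- With probability $p$, a node with feature $\mathsf{hub}$. It draws $(I,b)$ and has a half-edge $(I,b)$ towards a store. For each $j$ it has a half-edge $(j,\alpha_j,\nu_j)$ towards a clause, where
$$\alpha_j=b_j\,\mathbf 1_{\{I\in\{\bot,j\}\}},\qquad\nu_j=\mathbf 1_{\{I=j\}}.$$
- With probability $p/K$ for each $j$, a node with feature $\mathsf{clause}_j$. It draws fair bits $\alpha_1,\dots,\alpha_K$ conditioned on $\sum_i\alpha_i\ge r$. It has $K$ half-edges $(j,\alpha_i,\nu_i)$ towards hubs, where $\nu_i=1$ if $\sum_{l\ne i}\alpha_l=r-1$ and $\nu_i=0$ otherwise.
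- With probability $p$, a node with feature $\mathsf{store}$. It draws $(I,b)$ and has a half-edge $(I,b)$ towards a hub. For each $j$ it has a half-edge $(j,b_j)$ towards a leaf.
- With probability $p$ for each $j$, a leaf. It draws $\sigma$ with the law of $b_j$, and has feature $\mathsf{leaf}_{j,\sigma}$ and one half-edge $(j,\sigma)$ towards a store.

Read $\alpha=1$ as "the hub is available to the clause" and $\nu=1$ as "the clause needs the hub".

**Proposition 3.4.** The law $\eta$ is balanced, and $W^{(q)}$ is a sofic GWT with at most $14q+4$ types.

Given a root, a hub has to tell its store the value of only one bit. The clauses below it that do not need it are satisfied further down the tree.

An RCM cannot pass obligations outward in this way. Every clause needs $r$ hubs whose bit is almost guaranteed by the types on the hub–store edge. By mass transport, an average such edge must guarantee about $q/4$ bits. A fixed guarantee of this size fits only an exponentially small fraction of the hubs. Appendix B makes this precise.

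**Corollary 3.5.** Let $N(n)$ be the least $m$ such that every sofic GWT with at most $n$ types is the local limit of an RCM with at most $m$ types. For all sufficiently large $n$,
$$e^{n/3000}\le N(n)\le3n\cdot16^n.$$

**Remark 3.6.** Let $G_t$ converge locally to the tree of Theorem 3.2. For every RCM with fewer than $e^{n/3000}$ types, some three-layer MPNN classifier has limiting acceptance rates on $G_t$ and on the RCM that differ by more than $n^{-26}$. Indeed, take the indicator of a set of colors that attains the total variation distance.

## 4 Countably Many Types

**Theorem 4.1.** There is a sofic GWT $W$ with countably many types, supported on bi-infinite paths with features in $\{0,1,2\}$, such that every RCM with finitely or countably many types satisfies
$$\lim_{k\to\infty}d_{\mathrm{TV}}\big(c_k(\mu),c_k(W)\big)=1.$$

The features along the path are written one at a time by the following rule.

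**Definition 4.2.** Let $w$ be a finite or left-infinite word over $\{0,1,2\}$. If $w$ ends with a cube $uuu$, take the shortest such nonempty $u$, and let $g(\cdot\mid w)$ be uniform on the two letters other than the first letter of $u$. Otherwise let $g(\cdot\mid w)$ be uniform on all three letters.

A stationary process that follows this rule never contains a fourth power $uuuu$. Long repetitions are rare, so its past and future are independent given a countable variable, which serves as the type of the root. In an RCM, on the other hand, the types along an infinite path are recurrent, and recurrence produces fourth powers. The proof is in Appendix C.

## 5 Discussion, Limitations and Broader Impact

Sofic GWTs with finitely many types and RCMs with finitely many types describe the same local limits. The rooted description can be exponentially smaller, and this gap is the largest possible up to the constant in the exponent. With countably many types the two classes differ.

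**Limitations and Future Work.** We have not optimized the constants. In Theorem 3.2 the degrees and the number of features grow with $n$. We do not determine the worst case when they are bounded, or when a constant error is allowed. The proof of Theorem 3.1 uses a fixed-point theorem and gives no efficient algorithm. It remains open to characterize the countable-type GWTs that are RCM limits.

**Broader Impact.** The results are theoretical. They show that a graph distribution with a small hidden branching structure need not admit a small RCM, which matters when the RCM is used as a data model.

## A Upper Bound Proofs

**Proof of Proposition 2.2.** We recall the standard exploration argument. Fix $s,s'$ with $\kappa(s,s')>0$. By the law of large numbers, there are $t\kappa(s,s')+o(t)$ stubs in each direction between $s$ and $s'$. The proportion of them that belong to nodes with a given multiset converges to the biased probability in Definition 2.1.

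Reveal the radius-$k$ balls of two uniform nodes one stub at a time. At each step, with probability tending to $1$, the stub is matched to a new node, whose law converges to the biased law. The limiting balls are finite, so the two balls converge jointly to independent copies of the ball of $T(\mu)$. Chebyshev's inequality gives convergence in probability. ∎

**Proof of Lemma 2.3.** Discard labels with $\kappa(e)=0$. Split each label with $e=\bar e$ into two labels exchanged by the involution, and choose between them by a fair coin at every half-edge. This preserves balance and the law of the tree.

There are now $2L\le2|E|$ labels. Let $\Gamma=\mathbb Z_{2L+1}$, and choose a bijection $\phi$ from the labels to $\Gamma\setminus\{0\}$ with $\phi(\bar e)=-\phi(e)$. Let $\kappa(x,e)$ be the contribution to $\kappa(e)$ of stars with feature $x$.

We define an RCM with types $X\times\Gamma$. A node draws a star $(x;e_1,\dots,e_d)\sim\eta$ and an independent uniform $\gamma\in\Gamma$, and takes type $(x,\gamma)$. For each $i$ it independently draws $x_i$ with probability $\kappa(x_i,\bar e_i)/\kappa(\bar e_i)$ and creates a stub to $(x_i,\gamma+\phi(e_i))$.

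The expected number of stubs from $(x,\gamma)$ to $(x',\gamma+\phi(e))$ is
$$\frac{\kappa(x,e)\,\kappa(x',\bar e)}{|\Gamma|\,\kappa(e)},$$
which is unchanged when the two types are exchanged. In the local limit, such a stub leads to a star biased by its number of half-edges labeled $\bar e$ and conditioned on having feature $x'$. Averaging over $x'$ gives the rule of Definition 2.1. ∎

**Lemma A.1.** A sofic GWT with finitely many types has finite mean degree.

*Proof.* Choose $L$ such that every type has at most $L$ children with probability at least $1/2$. Let each node send mass $1$ to each neighbor of degree at most $L+1$. The expected mass sent by the root is at least half its mean degree. The root receives at most $L+1$. ∎

**Proof of Theorem 3.1.** Let $W$ have type set $S$, and order the children of every node uniformly at random. Let $\rho(x;s_1,\dots,s_d)$ be the probability that the root has feature $x$ and children of types $s_1,\dots,s_d$. Define $P_s(x;s_1,\dots,s_k)$ in the same way for a node of type $s$.

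*Step 1: multilinear maps.* Let $p_s$ be the expected number of children of the root that have type $s$. It is finite by Lemma A.1. For each $s$ with $p_s>0$, add a symbol $\hat s$ with
$$P_{\hat s}(x;s_2,\dots,s_d)=d\,\rho(x;s,s_2,\dots,s_d)/p_s.$$
This is a probability law. It describes the root after a child of type $s$ has been removed. Let $S'$ be the enlarged set, so that $|S'|\le2n$. For vectors in $\mathbb R^{S'}$ define
$$M_{x,k}(u_1,\dots,u_k)(s)=\sum_{s_1,\dots,s_k}P_s(x;s_1,\dots,s_k)\prod_iu_i(s_i)\qquad(s\in S'),$$
$$R_{x,d}(u_1,\dots,u_d)=\sum_{s_1,\dots,s_d}\rho(x;s_1,\dots,s_d)\prod_iu_i(s_i),\qquad\omega(u,v)=\sum_{s:\,p_s>0}p_s\,u(s)\,v(\hat s).$$
All three maps are multilinear with nonnegative coefficients, and $M$ and $R$ are symmetric. With $\mathbf 1$ the all-ones vector, we have $\sum_{x,k}M_{x,k}(\mathbf 1,\dots,\mathbf 1)=\mathbf 1$ and $\sum_{x,d}R_{x,d}(\mathbf 1,\dots,\mathbf 1)=1$. For $d\ge1$,
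$$d\,R_{x,d}(u_1,\dots,u_d)=\omega\big(u_1,M_{x,d-1}(u_2,\dots,u_d)\big).\tag{1}$$

*Step 2: the cone.* A *pattern* is either the wildcard $*$ or a finite expression $x[y_1,\dots,y_k]$ in which the $y_i$ are patterns. Every ordered tree matches $*$. It matches $x[y_1,\dots,y_k]$ if its root has feature $x$ and exactly $k$ children, whose subtrees match $y_1,\dots,y_k$. Put
$$\ell(*)=\mathbf 1,\qquad\ell(x[y_1,\dots,y_k])=M_{x,k}(\ell(y_1),\dots,\ell(y_k)).$$
Then $\ell(y)(s)$ is the probability that the tree grown from $s$ matches $y$. The tree $W$ matches $x[y_1,\dots,y_d]$ with probability $R_{x,d}(\ell(y_1),\dots,\ell(y_d))$, and these probabilities determine its law.

Let $V$ be the span of the vectors $\ell(y)$. The number $\omega(\ell(y),\ell(y'))$ is the expected number of neighbors $v$ of $o$ such that, after deleting the edge $ov$ and ordering at random, the component of $v$ matches $y$ and that of $o$ matches $y'$. By mass transport, **$\omega$ is symmetric on $V$**.

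The cone $C=V\cap\mathbb R_{\ge0}^{S'}$ is pointed and polyhedral. It contains $\mathbf 1$ and is closed under every $M_{x,k}$. Let $A$ be the set of generators of its extreme rays, normalized to have $\ell^1$-norm $1$. If $a,a'\in A$ have the same support, then $a-\varepsilon a'\in C$ for small $\varepsilon>0$, which forces $a=a'$. Hence $|A|\le4^n$.

For every $v\in C$ fix a decomposition $v=\sum_{b\in A}Q_b(v)\,b$ with $Q_b(v)\ge0$, and set
$$w_b(x;a_1,\dots,a_k)=Q_b\big(M_{x,k}(a_1,\dots,a_k)\big).$$

*Step 3: a fixed point.* The set $\Pi=\{\pi\in\mathbb R_{\ge0}^A:\sum_a\pi(a)a=\mathbf 1\}$ is nonempty, compact and convex. Define
$$F(\pi)(b)=\sum_{x,k}\ \sum_{a_1,\dots,a_k}w_b(x;a_1,\dots,a_k)\prod_i\pi(a_i).$$
By multilinearity, $\sum_bF(\pi)(b)\,b=\mathbf 1$, so $F$ maps $\Pi$ to itself. On $\Pi$, the terms with a given $k$ have total $\ell^1$-norm $\sum_x\|M_{x,k}(\mathbf 1,\dots,\mathbf 1)\|_1$. This is independent of $\pi$ and summable in $k$, so $F$ is continuous. Brouwer's theorem gives $\pi\in\Pi$ with $F(\pi)=\pi$.

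*Step 4: a balanced law.* Draw $(x;a_1,\dots,a_d)$ with probability $R_{x,d}(a_1,\dots,a_d)\prod_i\pi(a_i)$. These probabilities sum to $1$ because $\pi\in\Pi$. Then draw $b_1,\dots,b_d\in A$ independently, with $b_i=b$ having probability
$$\frac{\omega(a_i,b)\,w_b\big(x;(a_l)_{l\ne i}\big)}{d\,R_{x,d}(a_1,\dots,a_d)}.$$
By (1), this is a probability law. Label half-edge $i$ by $(a_i,b_i)$, and let the involution exchange the coordinates. Call the resulting star law $\eta$.

Consider a star with a marked half-edge labeled $(a,b)$, with feature $x$, and with first coordinates $a_2,\dots,a_d$ on its other half-edges. The total weight of this configuration is
$$\pi(a)\,\omega(a,b)\,w_b(x;a_2,\dots,a_d)\prod_{i\ge2}\pi(a_i).\tag{2}$$
This also holds when $R_{x,d}(a,a_2,\dots,a_d)=0$, since then (1) shows that (2) vanishes. Summing (2) gives $\kappa(a,b)=\pi(a)\pi(b)\omega(a,b)$. This is finite and symmetric, so $\eta$ is balanced.

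*Step 5: $T(\eta)$ has the law of $W$.* By (2), a node entered through its half-edge $(a,b)$ draws $(x;a_2,\dots,a_d)$ with probability $w_b(x;a_2,\dots,a_d)\prod_{i\ge2}\pi(a_i)/\pi(b)$. This does not involve $a$. Its children are entered through half-edges with second coordinates $a_2,\dots,a_d$.

By induction on $y$, the subtree of this node therefore matches $y$ with probability $H_b(y)/\pi(b)$, where
$$H_b(*)=\pi(b),\qquad H_b(x[y_1,\dots,y_k])=\sum_{a_1,\dots,a_k}w_b(x;a_1,\dots,a_k)\prod_iH_{a_i}(y_i).$$
A second induction, using $\sum_bw_b(x;a_1,\dots,a_k)\,b=M_{x,k}(a_1,\dots,a_k)$, gives $\sum_bH_b(y)\,b=\ell(y)$. Thus $T(\eta)$ matches $x[y_1,\dots,y_d]$ with probability
$$\sum_{a_1,\dots,a_d}R_{x,d}(a_1,\dots,a_d)\prod_iH_{a_i}(y_i)=R_{x,d}(\ell(y_1),\dots,\ell(y_d)),$$
which is the same as for $W$.

There are at most $n$ features and $16^n$ labels, so Lemma 2.3 completes the proof. ∎

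## B Lower Bound Proofs

**Proof of Proposition 3.4.** The definition of $\theta$ is equivalent to
$$1-\theta+(q-1)\tau\theta=\theta.\tag{3}$$
On a given half-edge between a hub and a clause, the pair $(\alpha,\nu)$ has the following unnormalized weights.

| $(\alpha,\nu)$ | at the hub | at the clause |
|---|---|---|
| $(1,1)$ | $\tau\theta$ | $\mathbb P(Y=r-1)$ |
| $(1,0)$ | $\theta$ | $\mathbb P(Y\ge r)$ |
| $(0,0)$ | $1-\theta+(q-1)\tau\theta$ | $\mathbb P(Y\ge r)$ |
| $(0,1)$ | $0$ | $0$ |

Both columns are proportional to $(\tau,1,1,0)$. Each side has $p$ such half-edges of index $j$ in expectation. The labels at stores and leaves are balanced by construction. So $\eta$ is balanced, and $W^{(q)}$ is sofic by Lemma 2.3.

We now list the types of a GWT, with their number in brackets.

1. $C(j,\nu)$ $[2q]$ is a clause. It has $K-1$ children $H(j,\alpha_i)$. The $\alpha_i$ are fair bits conditioned to have sum $r-1$ if $\nu=1$, and sum at least $r$ if $\nu=0$.
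2. $H(j,\alpha)$ $[2q]$ is a hub. Its children are $C(i,\nu_i)$ for $i\ne j$, and one store.
   - If $\alpha=1$, all $\nu_i$ vanish and the store has type $D(j,1)$.
   - If $\alpha=0$, then with probability $1-(q-1)\tau$ all $\nu_i$ vanish and the store has type $D(j,0)$. For each $i\neq j$, with probability $\tau$, only $\nu_i$ equals $1$ and the store has type $D(i,1)$.
3. $D(j,\sigma)$ and $D(\bot)$ $[2q+1]$ are stores. Their children are leaves $L(i,b_i)$ for $i\in[q]$, with independent Bernoulli$(\theta)$ bits, except that $D(j,\sigma)$ sets $b_j=\sigma$.
4. $L(j,\sigma)$ $[2q]$ is a leaf without children.
5. $H'(I)$ $[q+1]$ is a hub entered from its store. Its children are $C(i,\mathbf 1_{\{I=i\}})$ for $i\in[q]$.
6. $D'(j,\sigma)$ $[2q]$ is a store entered from a leaf. It draws $(I,b)$ conditioned on $b_j=\sigma$. Its children are $H'(I)$ and $L(i,b_i)$ for $i\ne j$.
7. The root types $[3q+2]$ have the probabilities given in Definition 3.3.
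   - A root clause of index $j$ draws $\alpha_1,\dots,\alpha_K$ and has children $H(j,\alpha_i)$.
   - A root hub draws $I$. Its children are the clauses $C(i,\mathbf 1_{\{I=i\}})$ and the store $D(I,1)$, or $D(\bot)$ if $I=\bot$.
   - A root store draws $(I,b)$ and has children $H'(I)$ and $L(i,b_i)$ for $i\in[q]$.
   - A root leaf $\mathsf{leaf}_{j,\sigma}$ has the single child $D'(j,\sigma)$.

This gives $14q+4$ types. To see that they generate $W^{(q)}$, consider a node of $T(\eta)$ entered through a label $(j,\alpha,\nu)$.

If the node is a clause, its other bits $\alpha_i$ have the law in item 1, which does not depend on $\alpha$. If it is a hub, then $((\nu_i)_{i\ne j},b)$ has the law in items 2 and 3, which does not depend on $\nu$. For $\alpha=1$ this holds because both $I=\bot$ and $I=j$ leave the bits other than $b_j$ independent Bernoulli$(\theta)$. For $\alpha=0$ it follows from (3).

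By induction on the depth, the law of the subtree of a clause, with features only, depends only on $(j,\nu)$ and is that of $C(j,\nu)$. Likewise, the subtree of such a hub has the law of $H(j,\alpha)$. The remaining types describe the root and the path from it to the first hub, directly as in Definition 3.3. ∎

**Lemma B.1.** Suppose an RCM with $m$ types satisfies
$$\varepsilon:=d_{\mathrm{TV}}\big(c_3(\mu),c_3(W^{(q)})\big)\le\frac{p}{100\,r\,20^K}.$$
Then $m\ge e^{q/200}/5$.

*Proof.* We use the following notions in an arbitrary tree.

- A *proper hub* is a node with feature $\mathsf{hub}$ whose neighbors are one $\mathsf{store}$ and one $\mathsf{clause}_j$ for each $j$.
- The *zero set* $O_h$ of a proper hub $h$ is the set of $j$ such that its store has a neighbor $\mathsf{leaf}_{j,0}$.
- A *proper clause* is a node with some feature $\mathsf{clause}_j$ that has exactly $K$ neighbors, all of them proper hubs.
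- A proper clause of index $j$ is *violated* if fewer than $r$ of its neighbors $h$ have $j\notin O_h$.

All of these are determined by $\mathsf{cr}_3$. In $W^{(q)}$, the root is a proper hub with probability $p$ and a proper clause with probability $qp/K$. It is never violated, because $\alpha_j=1$ implies $b_j=1$.

Now work in $T(\mu)$ with its types. For a proper hub $h$, let $z_h$ be the pair consisting of the type of $h$ and the type of its store. It takes at most $m^2$ values. When the store is a child of $h$, its children are drawn from a law that depends only on $z_h$. Let $\lambda_z$ be the resulting law of the zero set $O$, and put
$$J(z)=\{j\in[q]:\lambda_z(j\in O)<1/20\}.$$

*Step 1: most clauses are covered.* Call a proper clause of index $j$ *covered* if at least $r$ of its neighbors $h$ have $j\in J(z_h)$. Condition on the typed radius-$2$ ball of a root that is a proper clause but is not covered. The zero sets of its $K$ hubs are then independent, with laws $\lambda_{z_h}$.

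With probability at least $20^{-K}$, every neighbor $h$ with $j\notin J(z_h)$ has $j\in O_h$. In that case the root is violated. The root of $T(\mu)$ is violated with probability at most $\varepsilon$, so
$$\mathbb P(o\text{ is covered})\ge\frac{qp}K-\varepsilon-20^K\varepsilon\ge\frac{qp}K-2\cdot20^K\varepsilon.$$

*Step 2: many hubs have large $J$.* Let each covered clause, of index $j$ say, send mass $1$ to each neighbor $h$ with $j\in J(z_h)$. Only proper hubs receive mass, and $h$ receives at most $|J(z_h)|$. By Proposition 2.2, mass transport applies to the typed tree. Hence
$$\mathbb E\big[|J(z_o)|;\ o\text{ is a proper hub}\big]\ge r\,\mathbb P(o\text{ is covered})\ge\frac{qp}4-\frac p{50}.$$
Let $\mathcal H$ be the event that $o$ is a proper hub with $|J(z_o)|\ge q/8$. The root is a proper hub with probability at most $p+\varepsilon\le1.01p$. Therefore
$$q\,\mathbb P(\mathcal H)\ge\frac{qp}4-\frac p{50}-\frac{1.01\,qp}8\ge\frac{qp}{10}.$$

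*Step 3: each large $J$ fits few hubs.* Let $\mathcal J$ be the family of sets $J(z)$ of size at least $q/8$. It is deterministic and has at most $m^2$ members. Let $\mathcal F$ be the event that $o$ is a proper hub and $|O_o\cap J|\le|J|/10$ for some $J\in\mathcal J$. This event is determined by $\mathsf{cr}_3(o)$.

In $T(\mu)$, conditionally on the typed radius-$1$ ball of a proper hub $o$, the mean of $|O_o\cap J(z_o)|$ is at most $|J(z_o)|/20$. Markov's inequality gives $\mathbb P(\mathcal F)\ge\mathbb P(\mathcal H)/2\ge p/20$.

In $W^{(q)}$, condition on the root being a hub and on $I$. Fix $J\in\mathcal J$ and write $N=|J|\ge q/8\ge10$. At least $N-1$ of the bits indexed by $J$ are independent and vanish with probability $1-\theta\ge1/3$. Since $(N-1)/3-N/10\ge N/5$, Hoeffding's inequality bounds the probability of $|O_o\cap J|\le N/10$ by $e^{-2N/25}\le e^{-q/100}$.

Comparing the two trees by a union bound over $\mathcal J$ gives
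$$\frac p{20}-\varepsilon\le p\,m^2e^{-q/100}.$$
Since $\varepsilon\le p/100$, we obtain $m^2\ge e^{q/100}/25$. ∎

**Proof of Theorem 3.2.** Take $W=W^{(q)}$ with $q=\lfloor(n-4)/14\rfloor$. By Proposition 3.4 it is sofic and has at most $n$ types. Its maximum degree is $\max(q+1,K)$, which is at most $n$ for large $n$.

We have $p\ge1/(2q)$, $r=O(\log q)$ and $20^K\le e^{12r}\le e^{12}(4q)^{24}$. So for large $n$ the threshold in Lemma B.1 is at least $q^{-26}\ge n^{-26}$. Finally, $e^{q/200}/5\ge e^{n/3000}$ for large $n$. ∎

## C Counterexample Proofs

A bi-infinite word $x$ is *legal* if $g(x_t\mid x_{<t})>0$ for all $t$. The *period* of a cube $uuu$ is $|u|$.

**Lemma C.1.** A legal word contains no fourth power.

*Proof.* Suppose it contains $uuuu$, and let $y$ be the bi-infinite periodic extension of this occurrence. Each position in the last copy of $u$ is preceded by a cube inside $uuuu$. The shortest cube before that position is therefore the same in both words. So $y$ obeys the rule at $|u|$ consecutive positions, and by periodicity it is legal.

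Let $a(t)\le|u|$ be the period of the shortest cube in $y$ that ends at $t-1$. Choose $t$ with $a=a(t)$ maximal, and put $s=t-a$ and $b=a(s)\le a$.

The $2a$ letters before $s$ equal the $2a$ letters before $t$. If $3b\le2a$, a cube of period $b<a$ would also end at $t-1$, which is impossible. Hence $b>2a/3$.

The interval $[t-3a,t-1]$ has period $a$, and the interval $[s-3b,s-1]$ has period $b$. Using the first, then the second, then the first again, we get
$$y_s=y_{s-a}=y_{s-a-b}=y_{s-b}.$$
This violates the rule at $s$. ∎

**Lemma C.2.** There is a stationary process $(X_t)_{t\in\mathbb Z}$ with $\mathbb P(X_0=c\mid X_{<0})=g(c\mid X_{<0})$. For $L\ge a$, any given window of length $L$ has period $a$ with probability at most $2^{-(L-a)}$.

*Proof.* Run the rule from the empty word, and move the origin to a uniform position among the first $N$. Let $X$ be a subsequential weak limit as $N\to\infty$. It is stationary. Since $g\le1/2$, the bound on windows holds before the limit, and therefore also for $X$.

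Let $g_l$ be the rule that ignores cubes of period greater than $l$. It depends on only $3l$ letters. Both before and after the limit, $g$ and $g_l$ differ at the origin with probability at most $\sum_{a>l}4^{-a}\le4^{-l}$. For every bounded function $f$ of finitely many past letters, weak convergence thus gives
$$\big|\mathbb E\big[f\cdot(\mathbf 1_{\{X_0=c\}}-g(c\mid X_{<0}))\big]\big|\le2\cdot4^{-l}\|f\|_\infty.$$
Letting $l\to\infty$ proves the claim. ∎

Let $W$ be the path $\mathbb Z$, rooted at $0$, with features $X$. By Lemma C.1, it almost surely contains no fourth power.

**Lemma C.3.** $W$ is a sofic GWT with countably many types.

*Proof.* Let $R^-$ be the largest $a\ge1$ such that the last $\lceil3a/2\rceil$ letters of $X_{<0}$ have period $a$, or $0$ if there is none. Define $R^+$ in the same way from the first letters of $X_{\ge0}$. A given $a$ qualifies with probability at most $2^{-a/2}$, so both are almost surely finite. Let $R=\max(R^-,R^+)$, and let $w$ consist of the last $3R$ letters of $X_{<0}$.

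Fix a value $(r^-,r^+,w)$ of this triple, and let $h=\max(r^-,r^+)$. The event that the triple takes this value has the form $\{X_{<0}\in A\}\cap\{X_{\ge0}\in B\}$. Here $A$ is the set of pasts that have $R^-=r^-$ and end in $w$, and $B=\{R^+=r^+\}$.

Take a past in $A$ and a future with $R^+\le h$. Consider a cube that ends at a position $\ge-1$ and starts before $w$. Its period $a$ exceeds $h$. At least $\lceil3a/2\rceil$ of its letters form a suffix of the past or a prefix of the future, contradicting $R^\pm\le h$. So no such cube exists. Along this future, the rule therefore gives the same probabilities as if the past were just the finite word $w$.

The set $\{R^+\le h\}$ is a decreasing intersection of finite unions of cylinders. The preceding argument applies to each of these cylinders, because it only inspects the letters already written. Consequently the conditional law of $X_{\ge0}$, restricted to $B\subseteq\{R^+\le h\}$, is the same for almost all pasts in $A$. Past and future are thus independent given $(R^-,R^+,w)$. It follows that $X_{<0}$ and $X_{>0}$ are independent given the countable variable
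$$\zeta=(R^-,R^+,w,X_0).$$

Give the root the type $\zeta$. The type of any other node consists of $\zeta$, its side of the root, and the word read from the root up to and including that node. Draw each next letter from its conditional law given this information. This defines a GWT with countably many types and the law of $W$.

For soficity, let $G_t$ be a path on $t$ nodes. Fill consecutive blocks of length $\lfloor\sqrt t\rfloor$ with segments of independent copies of $X$. All but $O(k\sqrt t)$ radius-$k$ balls lie within one block. By independence of the blocks and Chebyshev's inequality, $G_t$ converges locally to $W$. ∎

**Lemma C.4.** For every RCM, the probability that $T(\mu)$ is a bi-infinite path without a fourth power is zero.

*Proof.* Walk away from the root, and stop on reaching a node whose degree is not $2$. The type pairs of the traversed edges form a killed Markov chain on $\{(s,s'):\kappa(s,s')>0\}$. Let $P$ be its kernel. By symmetry of $\kappa$, the sum
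$$\sum_s\kappa(s,s')\,P\big((s,s'),(s',s'')\big)$$
is the expected number of stubs from $s'$ to $s''$ at nodes of degree $2$. It is therefore at most $\kappa(s',s'')$. So $\kappa$ is a finite subinvariant measure, which we normalize to have mass $1$.

Start the chain from $\kappa$, and let $F$ be a finite set of states. At each time, the chain is alive and outside $F$ with probability at most $\kappa(F^c)$. By Fatou's lemma, it survives forever and visits $F$ only finitely often with probability at most $\kappa(F^c)$. Letting $F$ grow, we see that a surviving chain almost surely visits some state infinitely often. Since $\kappa$ charges every state, this holds from every starting state.

A state that can be revisited lies on a closed path of positive probability. After each visit to it, the chain has a fixed positive probability of following this path four times in a row. By the strong Markov property, it almost surely does so if there are infinitely many visits. The features then contain a fourth power. ∎

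**Proof of Theorem 4.1.** Let $\mathcal E_k$ be the event that the radius-$k$ ball is a path of $2k+1$ nodes, centered at the root and without a fourth power. On trees, it is determined by $\mathsf{cr}_k(o)$. It has probability $1$ under $W$, which is a sofic GWT by Lemma C.3. The events $\mathcal E_k$ decrease, and by Lemma C.4 their probability under $T(\mu)$ tends to $0$. Hence $d_{\mathrm{TV}}(c_k(\mu),c_k(W))\to1$. ∎
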